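# Saturated Attractors Of Linsker's Network: A Short Proof Of The Band Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feng, Pan and Roychowdhury showed that a saturated connection pattern of Linsker's Hebbian network is an attractor exactly when the parameters $(k_1,k_2)$ lie strictly between two parallel lines, under a convention that discards finitely many lines of the parameter plane. We give a short proof of this criterion for an arbitrary covariance matrix and synaptic density, discarding only the two boundary lines. Both implications follow from one scalar function: its sign decides whether a state is sent to the pattern in a single step, and its value at the pattern is the margin in the criterion. An example shows that the boundary lines cannot in general be restored. When the synaptic density is positive and the inputs have equal variances, a separate argument determines the behavior on these lines as well.

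**Key Words:** Hebbian learning, Linsker's network, Limiter function, Saturated attractor, Parameter space, Brain-State-in-a-Box model.

## 1 Introduction

In Linsker's model of the developing visual system [9], receptive fields arise from a Hebbian rule with bounded weights. MacKay and Miller [10] studied the linear phase that precedes saturation. Feng, Pan and Roychowdhury [2] studied the saturated states themselves, and their main theorem (Theorem 3 of [2]) gives the parameter regime in which a prescribed pattern is an attractor. The purpose of this paper is to prove that theorem as directly as possible.

### 1.1 Formulation Of The Model

Fix a layer, and a cell in it with $N$ inputs. Let $Q=(Q_{ij})$ be the covariance matrix of the inputs, and let the synaptic density satisfy $r_j\ge0$ and $\sum_j r_j=1$. As in [2], the weight bound is normalized to $1$. The weight vector evolves in $\Omega=[-1,1]^N$ by $x^{\tau+1}=F(x^\tau)$, where

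$$
F_i(x)=f\big(x_i+h_i(x)\big),\qquad h_i(x)=k_1+\sum_{j=1}^N (Q_{ij}+k_2)\,r_jx_j, \tag{1}
$$

and $f(t)=\max\{-1,\min\{1,t\}\}$ is the limiter function.

A *pattern* is a vertex $\omega\in\{-1,1\}^N$. It is an *attractor* if $F(\omega)=\omega$ and every trajectory starting in some neighborhood of $\omega$ in $\Omega$ converges to $\omega$.

The criterion in [2] is to be read with Remark 2 of that paper, which sets aside the parameters for which some $h_i(\omega)$ vanishes. We call this the *nondegeneracy convention*.

### 1.2 Earlier Work

The proof in [2] has four stages:

1. A drift estimate shows that a convergent trajectory with a nondegenerate limit saturates in finite time (Lemma 2).
2. Saturated fixed points are characterized by a sign condition (Theorem 1).
3. Their stability is deduced from the first two stages (Theorem 2).
4. The sign condition is rearranged into the criterion, separately for excitatory and inhibitory connections (equations (15)–(19)).

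Other versions of this work are [3, 4, 5].

The closest shorter argument belongs to the theory of the Brain-State-in-a-Box (BSB) model; see Hui and Żak [7] and Lillo, Miller, Hui and Żak [8]. If the unclipped image of a vertex strictly overshoots that vertex in every coordinate, then by continuity a whole neighborhood is mapped onto it. This observation is theirs or older, and we use it. Together with a characterization of the fixed vertices and the rearrangement in stage 4, it already yields the criterion. Our account of [7, 8] is from memory, and we have not compared our proof line by line with those papers or with [3, 4, 5].

### 1.3 Summary Of The Approach

Instead of studying fixed points and stability separately, we ask which states $F$ sends to $\omega$. They are the states where one continuous function $m$ is nonnegative, and $m(\omega)$ is the margin in the criterion.

Compared with [2], this removes the drift estimate, the saturation time, and all reasoning about limits of trajectories. Compared with the BSB route, the gain is more modest. One equivalence replaces the separate fixed point and stability statements, and one evaluation replaces the rearrangement. We claim no new stability mechanism.

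Section 2 contains the whole proof. Section 3 is a supplement on the boundary lines, which [2] leaves aside.

## 2 The Criterion For The Occurrence Of Attractors

**Definition 1** For a pattern $\omega$, put

$$
c=\sum_j r_j\omega_j,\qquad b_i=-\sum_j Q_{ij}r_j\omega_j,\qquad d_1=\max_{i:\,\omega_i=1}b_i,\qquad d_2=\min_{i:\,\omega_i=-1}b_i,
$$

where $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$. Write $s=k_1+ck_2$. □

The numbers $c,d_1,d_2$ are the slope and intercepts $c(\omega),d_1(\omega),d_2(\omega)$ of [2]. By (1),

$$
h_i(\omega)=s-b_i. \tag{2}
$$

Thus the nondegeneracy convention says that $s\ne b_i$ for every $i$. It implies $s\notin\{d_1,d_2\}$, which is all we shall assume.

**Theorem 1** *In any layer, let $\omega$ be a pattern with $s\notin\{d_1,d_2\}$. Then $\omega$ is an attractor if and only if*

$$
d_1<k_1+ck_2<d_2 .
$$

*Moreover, a pattern with $d_2<d_1$ is not an attractor for any $(k_1,k_2)$.*

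**Proof:** Consider the continuous function

$$
m(x)=\min_i\ \omega_i\big[x_i+h_i(x)\big]-1 .
$$

Since $f(t)=\omega_i$ exactly when $\omega_it\ge1$, we have

$$
F(x)=\omega\iff m(x)\ge0. \tag{3}
$$

By (2),

$$
m(\omega)=\min_i\ \omega_i(s-b_i)=\min\{s-d_1,\ d_2-s\}. \tag{4}
$$

If $d_1<s<d_2$, then $m>0$ at $\omega$ and hence near it, so $F$ maps a neighborhood of $\omega$ to $\omega$. If $s<d_1$ or $s>d_2$, which always holds when $d_2<d_1$, then $m(\omega)<0$, so $\omega$ is not even a fixed point. □

**Remark 1** **(a)** The proof also bounds the basin from below. With $L=1+\max_{i,j}|Q_{ij}+k_2|$, we have $|m(x)-m(\omega)|\le L\|x-\omega\|_\infty$. Hence, when $d_1<s<d_2$, every state within distance $m(\omega)/L$ of $\omega$ reaches it in one step.

**(b)** Let the limiter have arbitrary finite bounds $\alpha<\beta$, and let $h$ be any continuous map. For a vertex $\omega$, put $\sigma_i=1$ if $\omega_i=\beta$ and $\sigma_i=-1$ if $\omega_i=\alpha$. Then (3) holds with
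$$m(x)=\min_i\sigma_i[x_i+h_i(x)-\omega_i].$$
So a vertex at which no $h_i$ vanishes is an attractor if all $\sigma_ih_i(\omega)>0$, and is not fixed otherwise. This recovers Theorems 1 and 2 and Corollary 1 of [2] under the nondegeneracy convention. □

## 3 The Two Boundary Lines

Without any convention, the strict inequalities are not necessary for attraction.

**Example 1** Take $N=1$, $Q_{11}=r_1=1$, $k_1=2$, $k_2=-3$ and $\omega=1$. Then $s=d_1=-1$, so the strict criterion fails. Yet $F(x)=f(2-x)=1$ for every $x\in[-1,1]$, so $\omega$ is a global attractor. □

Under a homogeneity assumption, the attracting regime can be described with no exceptional parameters.

**Theorem 2** *Assume that all $r_i>0$ and that the covariance matrix has constant diagonal $Q_{ii}=q$. A pattern $\omega$ is an attractor if and only if $d_1<d_2$ and*

$$
\begin{cases}
d_1<s<d_2, & \text{when } k_2\ge -q,\\
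d_1\le s\le d_2, & \text{when } k_2<-q.
\end{cases}
$$

The proof uses the familiar two-step energy of symmetric synchronous networks. See Goles and Olivos [6], Marcus and Westervelt [11], and, for nondifferentiable nonlinearities, Feng [1]. We verify the properties we need.

**Proof:** The proof of Theorem 1 settles the case $m(\omega)\ne0$. Suppose $m(\omega)=0$. Then $\omega$ is fixed, $d_1\le s\le d_2$, and at least one of these inequalities is an equality. We must show that $\omega$ is an attractor exactly when $d_1<d_2$ and $k_2<-q$.

Let $Z=\{i:h_i(\omega)=0\}$. By (2) and (4), $Z$ is nonempty and $\omega_ih_i(\omega)>0$ for $i\notin Z$. Also, $Z$ contains an index with $\omega_i=1$ exactly when $s=d_1$, and one with $\omega_i=-1$ exactly when $s=d_2$. Put $A_{ij}=(Q_{ij}+k_2)r_j$. The matrix $Q$ is symmetric, and $Q_{ij}\le q$ by the Cauchy–Schwarz inequality.

*Case 1: $d_1<d_2$ and $k_2<-q$.* Here $\omega$ has a constant sign on $Z$, and all $A_{ij}<0$. By continuity, choose $\rho>0$ such that $F_i(x)=\omega_i$ whenever $i\notin Z$ and $\|x-\omega\|_\infty\le\rho$. Let

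$$
W=\{x\in\Omega:\ \|x-\omega\|_\infty\le\rho,\ \ x_j=\omega_j\text{ for all }j\notin Z\},
$$

and let $\theta=\max\{0,\max_i(1+A_{ii})\}<1$. For $x\in W$, write $u_j=1-\omega_jx_j=|x_j-\omega_j|$. For $i\in Z$,

$$
1-\omega_i[x_i+h_i(x)]=u_i+\sum_{j\in Z}A_{ij}u_j\le\theta u_i .
$$

As $f$ is odd and nondecreasing, this gives

$$|F_i(x)-\omega_i|\le 1-f(1-\theta u_i)=\theta u_i.$$

Thus $F(W)\subset W$, and every trajectory in $W$ converges to $\omega$. By continuity and the choice of $\rho$, the map $F$ sends a neighborhood of $\omega$ into $W$. Hence $\omega$ is an attractor.

*Case 2: $k_2\ge-q$ or $d_1=d_2$.* Use the inner product $\langle x,y\rangle=\sum_i r_ix_iy_i$ and its norm $\|\cdot\|$. The matrix $A$ is self-adjoint for this inner product. With $e_i$ denoting the coordinate vectors, choose a direction $v$ as follows.

- If $k_2\ge-q$, take any $i\in Z$ and $v=-\omega_ie_i/r_i$. Then $\langle Av,v\rangle=q+k_2\ge0$.
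- Otherwise $s=d_1=d_2$. Take $i,j\in Z$ with $\omega_i=1$ and $\omega_j=-1$, and let $v=e_j/r_j-e_i/r_i$. Then $\langle Av,v\rangle=2(q-Q_{ij})\ge0$.

In both cases $\langle h(\omega),v\rangle=0$, and $x^0=\omega+\varepsilon v$ lies in $\Omega\setminus\{\omega\}$ for all small $\varepsilon>0$. Define the symmetric function

$$
E(x,y)=\tfrac12\|x-y\|^2-\langle Ax,y\rangle-k_1\sum_i r_i(x_i+y_i).
$$

Expanding, we find

$$
E(x^0,x^0)-E(\omega,\omega)=-2\varepsilon\langle h(\omega),v\rangle-\varepsilon^2\langle Av,v\rangle\le0 .
$$

For fixed $x$, the function $E(x,y)$ differs from $\frac12\|y-x-h(x)\|^2$ by a term independent of $y$. Its unique minimizer over $y\in\Omega$ is therefore $F(x)$. By symmetry, every trajectory satisfies

$$
E(x^{\tau+1},x^{\tau+2})\le E(x^{\tau+1},x^\tau)=E(x^\tau,x^{\tau+1}).
$$

If the trajectory from $x^0$ converged to $\omega$, we would have

$$
E(\omega,\omega)\le E(x^0,x^1)\le E(x^0,x^0)\le E(\omega,\omega).
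$$

Uniqueness of the minimizer would then force $x^1=x^0$. The trajectory would stay at $x^0\ne\omega$, a contradiction. Since $\varepsilon$ can be arbitrarily small, $\omega$ is not an attractor. □

## 4 Concluding Remarks

The band criterion follows from (3), (4) and the continuity of $m$. Its proof uses neither the symmetry of $Q$ nor the positivity of the synaptic density.

These properties matter for our treatment of the boundary lines. With a positive density and a common input variance $q$, the strict criterion needs no convention when $k_2\ge-q$. When $k_2<-q$, every band of positive width includes its edges. For example, between the first two layers $Q$ is the identity in the normalization of [2]. For a positive density and the value $k_2=-3$ discussed there, the bands are therefore closed. We have not classified the boundary lines for unequal variances or for densities that vanish somewhere.
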